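# Robust Multi-Factor Regression under Heavy Correlated Corruption: Recovering All but a Few Factor Directions from O(p) Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-factor regression with correlated corruption, all $M$ responses are corrupted on the same samples. The existing recovery theorem for this model tolerates no more corruption when $M$ grows. We show that the shared support allows much more. Let the design be Gaussian in dimension $p$, and let a fully adaptive adversary leave a fixed fraction $\gamma$ of the samples clean. We identify thresholds $\gamma_r=(1+o(1))/r$ with the following property. If $\gamma>\gamma_r$, a polynomial-time algorithm with $O(p)$ samples returns at most $\lfloor1/\gamma\rfloor$ estimates, one of which is accurate to the noise level on all but $r-1$ reported directions of factor space. If, in addition, the corruption vectors do not concentrate near any $(r-1)$-dimensional subspace, every factor is recovered. In particular, each fixed corruption ratio below $1/2$ is handled by a single estimate that loses two directions. For $\gamma<\gamma_r$ we prove a statistical query lower bound corresponding to almost $p^{3/2}$ samples. A deterministic version of the guarantee covers other designs. The constants depend on $r$ and $\gamma$ and are very large.

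## 1 INTRODUCTION

A personality questionnaire yields several scores per respondent, and someone who fakes it spoils those scores together. The paper on Robust Multi-Factor Personality Prediction (RMFP) [1] models this by $M$ linear regressions with one design and one set of corrupted samples. Its main theorem assumes subset strong convexity and smoothness (SSC and SSS), with an inequality between the associated constants. It states that each coefficient vector is recovered at a geometric rate, up to error $\epsilon+C\|\varepsilon\|_2/\sqrt n$.

Three obstacles stand in the way of a substantially stronger theorem. 1) **The tolerance ignores the number of factors.** The condition in [1] does not involve $M$. For Gaussian designs, polynomial time and $O(p)$ samples, the largest published tolerance to adaptive corruption that we know of is about $0.239$ [4], and it is obtained one factor at a time. 2) **Heavy corruption costs many samples.** With one response and clean fraction $\gamma$, the algorithms of [7, 8] use $p^{\mathrm{poly}(1/\gamma)}$ samples, and statistical query (SQ) bounds indicate that this is inherent [9]. 3) **The adversary controls the geometry.** It can place a hard single-response instance along one direction of factor space. A guarantee for arbitrary corruption should therefore give up some directions, and the question is how many.

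We answer this question with an algorithm called **Collaborative Multi-Factor Decoding (CMFD)**. Throughout, $r\le M$ and $\gamma$ are fixed. Our contributions are the following.

- **Raising the tolerable corruption ratio to $1-(1+o(1))/r$.** For Gaussian designs with $O(p)$ samples, CMFD returns at most $\lfloor1/\gamma\rfloor$ estimates, one of which loses only $r-1$ directions. The corruption values are arbitrary.
- **Recovering every factor under spread corruption.** If the corruption vectors avoid $(r-1)$-dimensional subspaces by a margin above the noise, the error bound of [1] holds for all factors of one estimate. Five factors then tolerate a corruption ratio of $2/3$, with a list of three.
- **Matching the thresholds in the SQ model.** For every $r$, a superlinear SQ lower bound holds below the threshold of our algorithm. In this sense, two lost directions are necessary and sufficient just below corruption ratio $1/2$.
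- **Covering deterministic designs.** Under SSC and a variant of SSS for small subsets, the ratio of the two constants only has to be less than $r$.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 describes CMFD, Section 5 gives the guarantees, and Section 6 concludes. All proofs are in the supplementary document. The contribution is theoretical, and we report no experiments.

## 2 RELATED WORK

**Robust regression with one response:** For Gaussian designs and adaptive corruption, hard thresholding tolerates a ratio of about $1/60$ [2], reweighted least squares about $1/5.25$ [3], and $L_1$ regression about $0.239$ [4]. Ratios near one are tractable when the corruption is independent of the design [5], which we do not assume. Recent work [6] gives optimal rates and computational barriers for adaptive contamination of one response. List-decodable regression [7, 8] allows any clean fraction, and corrupted covariates as well, at the sample cost noted above.

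**Shared corruption:** Multivariate regression depth [10] is statistically optimal under Huber contamination but comes with no polynomial-time algorithm. Without noise, our problem is one of robust subspace recovery in $\mathbb R^{p+M}$. The methods of [11, 12] solve it under general-position assumptions when $\gamma>p/(p+M)$, so heavy corruption requires $M$ of order $p$. Two results are closest to ours. Bakshi and Kothari [13] list-decode a subspace to Frobenius error $O(1/\gamma)$ by sum-of-squares methods. This also leaves few bad directions, but their fixed-polynomial-time guarantee has neither linear sample size nor error at the noise level. Das et al. [14] make list decoding efficient using batches of $\tilde\Omega(1/\gamma)$ samples. A batch has independent covariates and one coefficient vector, whereas our factors have one covariate and unrelated coefficients. The radius $1-1/M$ recalls the decoding of interleaved Reed–Solomon codes from random errors [15].

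**Techniques we borrow:** Finding directions from the moments of response cells goes back to sliced inverse regression and its second-moment version [16]. It is used iteratively, with matching SQ bounds, in [17]. Our outer loop combines multi-filtering [18] with the branch-and-erase argument for interleaved codes [19]. The lower bound follows the moment-matching method of [20, 9]. What we add is a search whose progress is measured by volume in factor space, the resulting bound on lost directions, and the analysis of the thresholds $\gamma_r$.

## 3 PROBLEM SETTING

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have rank $p$, and let $B=[\beta^{(1)},\dots,\beta^{(M)}]$ be the true coefficients. We observe

$$y_i=B^Tx_i+u_i+\varepsilon_i\in\mathbb R^M,\qquad i\in[n].$$

The matrices $Y$ and $E$ have rows $y_i^T$ and $\varepsilon_i^T$, and $\varepsilon^{(m)}$ is column $m$ of $E$. We write $\|\cdot\|$ for Euclidean and operator norms, $X_T$ for the columns of $X$ indexed by $T$, and $w(T)=\sum_{i\in T}w_i$.

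We whiten the design so that $XX^T=nI$. Coefficient errors are thus measured in the prediction norm. Given a tolerance $\epsilon>0$, put

$$\sigma_*=\|E\|/\sqrt n+\epsilon .$$

For independent $N(0,s^2)$ noise and $M\le n$, we have $\sigma_*=O(s+\epsilon)$ with high probability.

DEFINITION 1. ***Correlated and Spread Corruption.*** *The corruption has clean fraction $\gamma$ if $u_i=0$ on a set $S$ with $|S|\ge\gamma n$. It is $(r,C)$-spread if every subspace of $\mathbb R^M$ of codimension $r-1$ contains a unit vector $v$ such that $|u_i^Tv|>C\sigma_*$ for all but at most $n/C$ indices $i\notin S$.*

DEFINITION 2. ***Recovery.*** *An algorithm $(r,\gamma,C)$-recovers on $X$ if the following holds for all $M\ge r$, all $B,E,\epsilon$, and every corruption with clean fraction $\gamma$. The algorithm returns at most $\lfloor1/\gamma\rfloor$ triples $(\hat B,V,\tilde B)$, where $V\subseteq\mathbb R^M$ is a subspace of codimension $r-1$, and one triple satisfies both statements below.*

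*(a) $\|(\hat B-B)v\|\le C\sigma_*$ for every unit vector $v\in V$.*

*(b) If the corruption is $(r,C)$-spread, then $\|\tilde\beta^{(m)}-\beta^{(m)}\|\le C\|\varepsilon^{(m)}\|/\sqrt n$ for every factor $m$.*

The set $S$, the corruption and the noise may all depend on $X$ and $B$. The algorithm knows the lower bound $\gamma$, but neither $|S|$ nor the noise level. For $\gamma>1/2$ it returns one triple.

## 4 CMFD MODEL

Section 4.1 finds one combination of the factors whose coefficients can be estimated. Section 4.2 keeps lists short, and Section 4.3 uses such combinations to remove corrupted samples. Put

$$N=\lfloor1/\gamma\rfloor,\qquad \delta=\frac13\Big(\gamma-\frac1{N+1}\Big),\qquad \alpha=\delta/N .$$

The constants $b,b',c,h,H,L,\tau,\nu,C_1,C_2$ are fixed in Section A.1. None depends on $n$, $p$ or $M$.

### 4.1 Corruption Estimation

A *pair* $(A,D)\in\mathbb R^{M\times r}\times\mathbb R^{p\times r}$ proposes $D$ as an estimate of $BA$. Its residuals are $\rho_i=A^Ty_i-D^Tx_i$.

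Let $\mathcal Q_h$ partition $\mathbb R^r$ into finitely many cubes of diameter at most $h$, which cover the ball of radius $1/h$, and one remaining cell.

DEFINITION 3. ***Cell Directions.*** *For each $Q\in\mathcal Q_h$ let $T=\{i:\rho_i\in Q\}$. The set $\mathrm{Dir}(\rho)$ contains, for each such $T$, the normalized sum $\sum_{i\in T}x_i$ if it is nonzero, and the $L$ top and $L$ bottom vectors of an orthonormal eigenbasis of $X_TX_T^T$ (all of them if $p\le2L$).*

The procedure $\mathrm{Search}(A_0,\sigma)$ takes a scale $\sigma$ and a matrix $A_0\in\mathbb R^{M\times r}$ with orthonormal columns. Its list starts with the single pair $(A_0/\Lambda,0)$, where $\Lambda=H\sqrt r\,(\|Y\|/\sqrt n+\sigma)$. It repeats the following round until the list is empty.

1. *Retire.* Remove and store every pair with $\|A\|_F\ge\nu/\sigma$.
2. *Descend.* From each remaining pair, form all pairs reachable by at most $\lceil2/\tau^2\rceil$ moves $D\leftarrow D+fg^T$. Here $f\in\mathrm{Dir}(\rho)$ for the current residuals, and $g$ lies in a fixed $\tau/2$-net of the unit ball of $\mathbb R^r$.
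3. *Stretch.* Replace each pair by all pairs $(AP_a,DP_a)$, where $P_a=I+(1/c-1)aa^T$ and $a$ lies in a fixed $c$-net of the unit sphere.
4. *Consolidate* the pairs as in Section 4.2, with weights $\mathbf 1\{\|\rho_i\|\le b\}$. Divide each surviving pair by $H$.

For each retired pair, let $j$ index a longest column of $A$, and form $(v,\beta)=(Ae_j,De_j)/\|Ae_j\|$. Consolidate these with weights $\mathbf 1\{|y_i^Tv-x_i^T\beta|\le b'\sigma\}$ and return the survivors. Every returned $v$ is a unit vector in the column space of $A_0$.

### 4.2 Corruption Consolidation

Intersection and majority voting are unsuitable when most samples are corrupted. We use coverage instead.

DEFINITION 4. ***Consolidation by Coverage.*** *Scan an ordered list of candidates, each carrying weights $w\in[0,1]^n$. Let $\bar w$ be the coordinatewise maximum of the weights kept so far, initially zero. Keep a candidate if $\sum_i(w_i-\bar w_i)_+\ge(\gamma-2\delta)n$.*

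### 4.3 Algorithm of CMFD

For weights $w$, let $B_w$ be a weighted least squares fit, and let $\mathcal R_w=\mathrm{diag}(\sqrt w)(Y-X^TB_w)$.

**Algorithm 1: CMFD**

1. For $\sigma=\epsilon,2\epsilon,4\epsilon,\dots$, up to the first value that is at least $\|Y\|/\sqrt n$, grow a tree with root $w=\mathbf 1$. At a node $w$:
   - If the $r$-th singular value of $\mathcal R_w$ is at most $C_2\sigma\sqrt n$, *accept* the node and give it no children.
   - Otherwise call $\mathrm{Search}(A_0,\sigma)$, where $A_0$ holds the top $r$ right singular vectors of $\mathcal R_w$. For each returned $(v,\beta)$, put $q_i=(y_i^Tv-x_i^T\beta)^2$ and $O=\{i:q_i>C_1^2\sigma^2\}$.
   - *Soft step.* If some $(v,\beta)$ has $w(O)\le\gamma n/2$, use it to create the single child with weights $w_i(1-q_i/\max_{j:w_j>0}q_j)$.
   - *Hard step.* If none does, create the child $w\mathbf 1_{O^c}$ for each $(v,\beta)$.
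2. Consolidate all accepted nodes in increasing order of $\sigma$.
3. For each survivor $w$ return $(B_w,V,\tilde B)$. Here $V$ is the orthogonal complement of the top $r-1$ right singular vectors of $\mathcal R_w$, and $\tilde\beta^{(m)}$ minimizes $\sum_iw_i|y_i^{(m)}-x_i^T\beta|$.

We use real arithmetic and count eigendecompositions and linear programs as polynomial-time primitives.

## 5 RECOVERY ANALYSIS

The threshold measures how often a Gaussian vector can be reported truthfully while the report reveals nothing through the first two moments:

$$\gamma_r=\sup\big\{\Pr(R=Z):\ Z\sim N(0,I_r),\ \mathbb E[Z\mid R]=0,\ \mathbb E[ZZ^T\mid R]=I_r\big\}. \tag{1}$$

The supremum is over joint laws of $(Z,R)$ on $\mathbb R^r\times\mathbb R^r$.

LEMMA 1. *We have $r\gamma_r\to1$ as $r\to\infty$. Moreover $\gamma_1<3/4$, $\gamma_2>0.503$, $\gamma_3<0.47$ and $\gamma_5<1/3$.*

For deterministic designs we need the following properties.

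DEFINITION 5. ***SSC and Bulk SSS.*** *Let $\zeta_t=\min_{|T|\ge tn}\lambda_{\min}(X_TX_T^T)/n$. The design has $(\kappa,L,\eta)$-bulk SSS if, whenever $|T|\ge\eta n$, at most $L$ eigenvalues of $X_TX_T^T$ exceed $\kappa|T|$.*

THEOREM 1. *Fix $r\ge1$ and $\gamma\in(\gamma_r,1]$. There is $C=C(r,\gamma)$ such that the following holds. Let the covariates be independent $N(0,\Sigma)$ vectors, with $\Sigma$ invertible and unknown, and let $n\ge Cp$. With probability at least $1-e^{-n/C}$, CMFD $(r,\gamma,C)$-recovers on $X$. Its running time is $C\,\mathrm{poly}(n,M)\log^2(2+\|Y\|/\epsilon)$, where the degree of the polynomial is an absolute constant.*

Taking $r=1$ for each factor separately gives the error bound of [1] for Gaussian designs with $\gamma\ge3/4$. The gain from shared corruption appears for $r\ge2$. The choice $r=3$ covers every corruption ratio up to $0.53$, and $r=5$ covers $2/3$.

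Two situations illustrate the spread condition in part (b).

- Suppose $E=0$, $n\ge Cr$, and any $r$ of the vectors $u_i$, $i\notin S$, are linearly independent. Then the corruption is spread for all small enough $\epsilon$, so the list contains $B$ exactly.
- Suppose arbitrary corruption vectors are perturbed by independent $N(0,s^2I_M)$ vectors with $s\ge2C^2\sigma_*$. Then the corruption is spread with probability tending to one as $n\to\infty$.

THEOREM 2. *Fix $r$, $\gamma\in(0,1]$ and positive numbers $\underline\zeta,\zeta,\kappa$ with $\kappa/\zeta<r$. There is $\eta>0$, depending only on these, such that for every $L$ there is $C$ with the following property. CMFD $(r,\gamma,C)$-recovers, within the time bound of Theorem 1, on every design that has $\zeta_{\alpha/4}\ge\underline\zeta$, $\zeta_{\gamma/2}\ge\zeta$ and $(\kappa,L,\eta)$-bulk SSS.*

These hypotheses concern smaller subsets than those of [1], so Theorem 2 complements the theorem of [1] and does not contain it. They hold for a broad class of designs at every clean fraction.

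COROLLARY 1. *Let the covariates be i.i.d. and isotropic. Suppose $\mathbb Ee^{t\,a^Tx}\le e^{\psi^2t^2/2}$ and $\Pr(|a^Tx|\le t)\le\psi t$ for all unit $a$ and $t>0$. For every $\gamma\in(0,1]$, the conclusion of Theorem 1 holds with some $r=O(\psi^4/\gamma^3)$ and $C=C(\gamma,\psi)$.*

An SQ algorithm with tolerance $\omega$ sees a distribution only through expectations of $[-1,1]$-valued functions, each reported within $\omega$. This models $\omega^{-2}$ samples.

THEOREM 3. *Fix $M\ge r$, $0<\gamma<\gamma_r$, $s\in(0,1/2]$ and $\xi\in(0,1/4)$. For large $p$ there is a family of distributions with $x\sim N(0,I_p)$ and $y=B^Tx+u+\varepsilon$, where $\varepsilon\sim N(0,s^2I_M)$ is independent of $x$ and $\Pr(u=0)>\gamma$, with the following property. Let an SQ algorithm make at most $\exp(p^\xi)$ queries of tolerance $p^{-3/4+2\xi}$ and return at most $\exp(p^\xi)$ pairs $(\hat B,V)$ with $\operatorname{codim}V\le r-1$. Then for some member of the family and some valid oracle, with probability $1-o(1)$ no pair satisfies $\|(\hat B-B)v\|\le1/2$ for all unit $v\in V$.*

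Since $s$ may be arbitrarily small, this rules out guarantee (a) below $\gamma_r$ for such algorithms. It is not a hardness result for all polynomial-time algorithms.

## 6 CONCLUSION

A shared corrupted set makes heavy corruption computationally easier. For Gaussian designs and linear sample size, giving up $r-1$ factor directions raises the tolerable ratio to $1-(1+o(1))/r$, with a short list once the ratio reaches one half. No direction is lost when the corruption is spread, and an SQ lower bound meets each threshold. The constants are impractical: Search enumerates nets, and the mesh for Theorem 1 comes from a compactness argument. Polynomial dependence on $1/\gamma$ remains open.

## SUPPLEMENTARY DOCUMENT

### A.1 Constants and two basic lemmas

Note that $0<\alpha\le\delta\le\gamma/6$. Assume $\zeta_{\alpha/4}\ge\underline\zeta$. For Theorem 1, Section A.2 supplies this with $\underline\zeta=(\alpha/4)^3/32$. Put

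$$K=\sqrt{2/(\alpha\underline\zeta)},\qquad b=4/\sqrt\delta,\qquad H=K(b+1),\qquad c=(2H)^{-r}.$$

Lemma 5 provides $h,L,\tau$ for this $c$, with $\nu=\min(c,h^{3/2})$. Then put

$$b'=\frac{1+\sqrt r/\nu}{\sqrt\delta},\quad C_0=K(b'+1),\quad C_1=\frac{2(C_0+1)}{\sqrt{\gamma\delta}},\quad C_2=\sqrt{2/\delta}\,\big(K(C_1+1)+1\big).$$

LEMMA 2. *Let $A$ and $D$ have the same number of columns. If $w\in[0,1]^n$, $w(S)\ge\alpha n$ and $\sum_iw_i\|A^Ty_i-D^Tx_i\|^2\le nt^2$, then*

$$\|BA-D\|_F\le K\big(t+\|EA\|_F/\sqrt n\big).$$

*Proof.* At least $\alpha n/2$ indices in $S$ have $w_i\ge\alpha/2$. Hence $\sum_Sw_ix_ix_i^T\succeq nK^{-2}I$. On $S$ the residual equals $(BA-D)^Tx_i+A^T\varepsilon_i$. Apply the triangle inequality. ∎

LEMMA 3. *Consolidation keeps at most $N$ candidates. If some candidate has $w(S)\ge(\gamma-\delta)n$, then a kept candidate $w'$, no later in the order, has $w'(S)\ge\alpha n$.*

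*Proof.* Each kept candidate raises $\bar w([n])$, which is at most $n$, by at least $(\gamma-2\delta)n>n/(N+1)$. This gives the first claim. If $w$ is kept, take $w'=w$. Otherwise $\bar w(S)>\delta n$ when $w$ is scanned. One of the at most $N$ candidates already kept then has mass at least $\delta n/N$ on $S$. ∎

### A.2 Gaussian designs

Call $X$ *$(\ell,t)$-regular* if, for every $U\in\mathbb R^{p\times j}$ with $j\le\ell$ orthonormal columns, the empirical law of the vectors $U^Tx_i$ is within $t$ of $N(0,I_j)$ in the Wasserstein distance $W_2$.

LEMMA 4. *For all $\ell$ and $t\in(0,1)$ there is $C$ such that a whitened Gaussian design with $n\ge Cp$ is $(\ell,t)$-regular with probability at least $1-e^{-n/C}$.*

*Proof.* Up to a rotation, the whitened design is $\hat\Sigma^{-1/2}X_0$, where $X_0$ is standard Gaussian and $\hat\Sigma=X_0X_0^T/n$. The standard bounds on extreme singular values give $\|\hat\Sigma^{1/2}-I\|\le t/(4\sqrt\ell)$, except with exponentially small probability. On this event $\|X_0\|\le2\sqrt n$, and whitening moves each projected empirical law by at most $t/4$.

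For fixed $U$, the distance computed from $X_0$ is an $n^{-1/2}$-Lipschitz function of $X_0$. Its mean depends only on $j$ and $n$ and tends to zero as $n\to\infty$. For large $n$, Gaussian concentration shows that it exceeds $t/2$ with probability at most $e^{-nt^2/32}$. When $\|X_0\|\le 2\sqrt n$, the distance is also $2$-Lipschitz in $U$ for the Frobenius norm. A union bound over $t/8$-nets, one for each $j$ and each of size at most $(24\sqrt\ell/t)^{p\ell}$, completes the proof. ∎

Regularity implies SSC. A standard normal $Z$ satisfies $\mathbb E[Z^2\mathbf 1_{\mathcal A}]\ge a^3/8$ for every event $\mathcal A$ of probability at least $a$. Coupling $Z$ with a one-dimensional projection of a uniformly random sample gives $\sqrt{\zeta_a}\ge\sqrt{a^3/8}-t$. Thus $\zeta_{\alpha/4}\ge(\alpha/4)^3/32$ for small $t$.

### A.3 The cells reveal a direction

LEMMA 5. *Fix $c\in(0,1)$ and assume one of the following.*

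*(i) $\gamma>\gamma_r$, and $X$ is $(\ell,t)$-regular for suitable $\ell,t$ depending on $r,\gamma,c$.*

*(ii) The hypotheses of Theorem 2 hold, for a suitable $\eta$ that does not depend on $L$.*

*Then there are constants $h,L,\tau>0$, with $L$ as given in case (ii), such that the following holds. If $\Delta\in\mathbb R^{p\times r}$ has $r$ singular values in $[c,1]$ and $\sum_S\|\rho_i-\Delta^Tx_i\|^2\le h^3n$, then some $f\in\mathrm{Dir}(\rho)$ has $\|\Delta^Tf\|\ge\tau$.*

*Proof.* Write $\Delta=UG$, where $U$ has $r$ orthonormal columns, and put $z_i=U^Tx_i$. Since $\|\Delta^Tf\|\ge c\|U^Tf\|$, it suffices to bound $\|U^Tf\|$ below. By Markov's inequality, all but at most $hn$ indices in $S$ satisfy

$$\|\rho_i-G^Tz_i\|\le h. \tag{2}$$

In both cases set $\eta=h/|\mathcal Q_h|$.

*Case (i).* We claim that some $h\in(0,1)$ has the following property. Let $(Z,\rho)$ be any random pair with $W_2(Z,N(0,I_r))\le h$. Suppose $\Pr(\|\rho-G^TZ\|\le h)\ge\gamma-h$ for some $G$ with singular values in $[c,1]$. Then some cell $Q$ satisfies

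$$\|\mathbb E[Z\mathbf 1_{\rho\in Q}]\|\ge\eta\quad\text{or}\quad\|\mathbb E[(ZZ^T-I)\mathbf 1_{\rho\in Q}]\|\ge\eta. \tag{3}$$

Suppose not, and take counterexamples $(Z_h,\rho_h,G_h)$ with $h\to0$. Let $R_h$ be $G_h^{-T}$ applied to the centre of the cube containing $\rho_h$, and let $R_h=\infty$ on the remaining cell. View $R_h$ in the one-point compactification of $\mathbb R^r$. Along a subsequence, $(Z_h,R_h)$ converges in law to some $(Z,R)$ with $Z\sim N(0,I_r)$. Convergence in $W_2$ makes $\|Z_h\|^2$ uniformly integrable.

Let $\phi$ be continuous on the compactification, with $|\phi|\le1$. Since (3) fails in every cell, both $\mathbb E[Z_h\phi(R_h)]$ and $\mathbb E[(Z_hZ_h^T-I)\phi(R_h)]$ have norm at most $h$. Passing to the limit gives $\mathbb E[Z\mid R]=0$ and $\mathbb E[ZZ^T\mid R]=I$.

Fix $k,d>0$. For small $h$, the conditions $\|Z_h\|\le k$ and $\|\rho_h-G_h^TZ_h\|\le h$ imply $\|R_h-Z_h\|\le2h/c\le d$. The set $\{(z,z'):\|z\|\le k,\ \|z'-z\|\le d\}$ is compact. The portmanteau theorem and Markov's inequality therefore give $\Pr(\|R-Z\|\le d)\ge\gamma-r/k^2$. Hence $\Pr(R=Z)\ge\gamma$. Replacing the value $\infty$ of $R$ by $0$ preserves the conditional moments. This contradicts $\gamma>\gamma_r$ and proves the claim.

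Take $L=\lceil64/\eta^2\rceil$, $\ell=\max(r,L)$ and $t\le h$. Apply the claim to $(z_i,\rho_i)$ for a uniformly random $i$, and let $T$ index the resulting cell.

If the first inequality of (3) holds, the normalized cell sum $f$ has $\|U^Tf\|\ge\eta$, because $\|\sum_Tx_i\|\le n$.

Otherwise put $\Gamma=n^{-1}\sum_T(x_ix_i^T-I)$, so that $\|\Gamma\|\le1$. Some unit $e$ in the range of $U$ has $|e^T\Gamma e|\ge\eta$. The projection of $e$ onto the eigenvectors whose eigenvalues exceed $\eta/2$ in modulus then has squared length at least $\eta/2$. Suppose $L$ of these eigenvalues had the same sign, and let $F$ hold their eigenvectors. Coupling with $N(0,I_L)$ and using Cauchy–Schwarz would give

$$\frac{L\eta}2<\frac1n\sum_i\big|\|F^Tx_i\|^2-L\big|\le2t\sqrt L+\sqrt{2L}\le4\sqrt L,$$

which contradicts the choice of $L$. So there are fewer than $2L$ such eigenvectors, and all lie in $\mathrm{Dir}(\rho)$. One of them has $(f^Te)^2\ge\eta/(4L)$.

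*Case (ii).* Put $d=(r\zeta-\kappa)/2>0$. Remove from $S$ the indices that violate (2), those with $\|z_i\|>1/(2h)$, and those whose cell holds fewer than $\eta n$ samples. At most $(2h+4rh^2)n$ indices are removed. Choose $h\le1/2$ so small that this number is at most $\gamma n/2$ and $9h^2/c^2\le d$.

The remaining set $S'$ has all its residuals in cubes. By SSC, $\sum_{S'}\|z_i\|^2\ge r\zeta n$. Two indices of $S'$ in the same cube satisfy $\|z_i-z_j\|\le3h/c$. So each cube $Q$ that meets $S'$ has a unit vector $a_Q$ with $(a_Q^Tz_i)^2\ge\|z_i\|^2-d$ for all its indices in $S'$. Summing over these cubes gives

$$\sum_Q\ \sum_{i:\rho_i\in Q}(a_Q^Tz_i)^2\ge(\kappa+d)n .$$

Thus one of them, with index set $T$ and $e=Ua_Q$, has $|T|\ge\eta n$ and $e^TX_TX_T^Te\ge(\kappa+d)|T|$. Let $m$ be the squared length of the projection of $e$ onto the top $L$ eigenvectors. Bulk SSS bounds the same quadratic form by $mn+\kappa|T|$. So $m\ge d\eta$, and one top eigenvector has $(f^Te)^2\ge d\eta/L$. ∎

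### A.4 Analysis of Search

LEMMA 6. *Search stops after at most $1+\lceil\log_2(\Lambda/\sigma)\rceil$ rounds and returns at most $N$ candidates. Suppose $\zeta_{\alpha/4}\ge\underline\zeta$, the conclusion of Lemma 5 holds, and $\sigma\ge\|E\|/\sqrt n$. Then some returned candidate has $\|Bv-\beta\|\le C_0\sigma$.*

*Proof.* Each round multiplies the volume $\det(A^TA)^{1/2}$ by exactly $c^{-1}H^{-r}=2^r$. After $k$ rounds every pair therefore has $\|A\|_F\ge2^k/\Lambda$. Since $\nu\le1$, this bounds the number of rounds. Lemma 3 bounds the output size.

Call a pair *accurate* if $\Delta=BA-D$ has $\|\Delta\|_F\le1$. The initial pair is accurate by Lemma 2 with $w=\mathbf 1$. We show that if an accurate pair is not retired, then the next list contains an accurate pair.

Every unretired pair has $\|EA\|_F\le\nu\sqrt n$. So Lemma 5 applies to an accurate pair as long as $\min_{\|a\|=1}\|\Delta a\|\ge c$. Take the direction $f$ that it provides, and take $g$ within $\tau/2$ of $\Delta^Tf$. Then

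$$\|\Delta-fg^T\|_F^2=\|\Delta\|_F^2-\|\Delta^Tf\|^2+\|g-\Delta^Tf\|^2\le\|\Delta\|_F^2-3\tau^2/4 .$$

Hence step 2 produces an accurate pair with $\min_{\|a\|=1}\|\Delta a\|<c$. Some net point $a$ has $\|\Delta a\|\le2c$, and then $\|\Delta P_a\|_F\le3$.

Every pair formed in step 3 has $\|EAP_a\|_F\le\nu\sqrt n/c\le\sqrt n$. The pair just found thus has $\sum_S\|\rho_i\|^2\le16n$, so at least $(\gamma-\delta)n$ clean samples have $\|\rho_i\|\le b$. By Lemmas 3 and 2, some survivor has error at most $K(b+1)=H$. It is accurate after division by $H$.

It follows that an accurate pair is eventually retired. Its longest column has norm at least $\nu/(\sqrt r\sigma)$, so its candidate satisfies $\|Bv-\beta\|\le\sqrt r\sigma/\nu$. By Markov's inequality, at least $(\gamma-\delta)n$ clean samples have residual at most $b'\sigma$. Lemmas 3 and 2 now give a survivor with error at most $K(b'+1)\sigma=C_0\sigma$. ∎

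### A.5 Proof of Theorems 1 and 2

For Theorem 1, Section A.2 gives the SSC bound and case (i) of Lemma 5 with the stated probability. For Theorem 2, case (ii) holds by assumption. The rest of the argument is deterministic.

*Running time.* At a node that is not accepted, every returned $v$ lies in the span of the top $r$ right singular vectors of $\mathcal R_w$. Since $B_wv$ is a weighted least squares fit to $Yv$,

$$\sum_iw_iq_i\ge\|\mathcal R_wv\|^2>C_2^2\sigma^2n. \tag{4}$$

Every step sets some positive weight to zero, so a path has at most $n$ steps. A hard step removes mass greater than $\gamma n/2$, so a path has fewer than $2/\gamma$ hard steps. Each tree therefore has at most $(n+1)N^{2/\gamma}$ nodes. A round of Search handles a bounded number of pairs. The numbers of rounds and of scales are both $O(\log(2+\|Y\|/\epsilon))$. This proves the time bound.

*A good node is accepted.* Let $\sigma\ge\|E\|/\sqrt n$. Follow the path that, at each hard step, uses the candidate from Lemma 6. We show by induction that $w(S)\ge(\gamma-\delta)n$ along it.

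At a hard step, $\sum_Sq_i\le(C_0+1)^2\sigma^2n$. So at most $\gamma\delta n/4$ clean samples lie in $O$. All hard steps together remove clean mass at most $\delta n/2$.

At a soft step, the weights $w\mathbf 1_{O^c}$ have mass at least $(\gamma/2-\delta)n\ge\alpha n$ on $S$. Lemma 2 gives $\|Bv-\beta\|\le K(C_1+1)\sigma$, whichever candidate was used. By (4),

$$\sum_Sw_iq_i\le\big(K(C_1+1)+1\big)^2\sigma^2n\le\frac\delta2\sum_iw_iq_i .$$

So at most a fraction $\delta/2$ of the removed mass is clean. All soft steps together remove clean mass at most $\delta n/2$. This completes the induction, and the path ends in an accepted node.

The first scale that is at least $\|E\|/\sqrt n$ is at most $2\sigma_*$. If the scales end before reaching it, the root is accepted at the last scale, because $\|\mathcal R_{\mathbf 1}\|\le\|Y\|$. In either case, a node with $w(S)\ge(\gamma-\delta)n$ is accepted at a scale at most $2\sigma_*$.

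*Part (a).* By Lemma 3 there are at most $N$ survivors, and one has $w(S)\ge\alpha n$ and scale at most $2\sigma_*$. For unit $v\in V$ it satisfies $\|\mathcal R_wv\|\le2C_2\sigma_*\sqrt n$. Lemma 2 gives

$$\|(B_w-B)v\|\le K(2C_2+1)\sigma_* .$$

*Part (b).* Keep the same survivor. The last two bounds and the triangle inequality give

$$\sum_iw_i(u_i^Tv)^2\le C_3^2\sigma_*^2n\quad\text{for all unit }v\in V,\qquad C_3=(K+1)(2C_2+1).$$

Put $\mu=\alpha^{3/2}\underline\zeta/4$ and $\theta=\mu^2/8$, and take $C\ge\max(1/\theta,C_3/\sqrt\theta)$. Applying this bound to the vector $v\in V$ from Definition 1 shows that $w(S^c)\le2\theta n$.

Let $a\in\mathbb R^p$ be a unit vector. At least $\alpha n/4$ clean samples have both $w_i\ge\alpha/2$ and $|x_i^Ta|\le2/\sqrt\alpha$. SSC on these samples, and Cauchy–Schwarz on $S^c$, give

$$\sum_Sw_i|x_i^Ta|\ge\mu n,\qquad\sum_{S^c}w_i|x_i^Ta|\le\sqrt{2\theta}\,n=\mu n/2 .$$

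Let $d=\tilde\beta^{(m)}-\beta^{(m)}$. Optimality of $\tilde\beta^{(m)}$ and the triangle inequality give

$$\sum_Sw_i|x_i^Td|\le2\sum_Sw_i|\varepsilon_i^{(m)}|+\sum_{S^c}w_i|x_i^Td| .$$

Therefore $\|d\|\le(4/\mu)\|\varepsilon^{(m)}\|/\sqrt n$. ∎

*The two examples after Theorem 1.* In the first, we may assume that at least $r$ samples are corrupted. Each $V^\perp$ contains at most $r-1$ of the corruption vectors, and a generic $v\in V$ is orthogonal to none of the others. Consider the maximum over unit $v\in V$ of the $r$-th smallest $|u_i^Tv|$, $i\notin S$. It is a positive continuous function of $V$, so by compactness it has a positive minimum.

In the second, every $V$ contains a unit vector supported on the first $r$ coordinates. For each such vector and each $i\notin S$, we have $\Pr(|u_i^Tv|\le C\sigma_*)\le1/(2C)$. The Vapnik–Chervonenkis inequality for slabs in $\mathbb R^r$ then bounds the number of such indices by $n/C$, uniformly in $v$.

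### A.6 Proof of Corollary 1

We first work before whitening. Let $F\in\mathbb R^{p\times L}$ with $\|F\|\le1$. Averaging the moment bound over a Gaussian direction gives $\mathbb E\exp(\|F^Tx\|^2/4\psi^2)\le2^{L/2}$. Hence, for fixed $T$,

$$\Pr\big(\|F^TX_T\|_F^2>8\psi^2L|T|\big)\le e^{-L|T|}.$$

Take $L\ge4/\eta$ and $n\ge4p/\eta$. Apply a union bound over all $T$ with $|T|\ge\eta n$ and over an operator-norm $1/2$-net of size $5^{pL}$. With probability at least $1-e^{-n}$, we obtain $\|F^TX_T\|_F^2\le32\psi^2L|T|$ for all such $F$ and $T$. Thus fewer than $L$ eigenvalues of $X_TX_T^T$ exceed $32\psi^2|T|$.

For fixed $t$ and $n\ge Cp$, the Vapnik–Chervonenkis inequality shows that every slab $\{|a^Tx|\le t/(4\psi)\}$ holds at most $tn/2$ samples. So $\zeta_t\ge t^3/(32\psi^2)$. The sample covariance also lies between $I/2$ and $2I$, so whitening costs a factor of at most two in each bound. Each of these events fails with exponentially small probability. Theorem 2 now applies with $\kappa=64\psi^2$, $\zeta=\gamma^3/(512\psi^2)$ and $r=\lfloor\kappa/\zeta\rfloor+1$. ∎

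### A.7 Proof of Lemma 1

*Upper bounds.* For a law as in (1),

$$1+\|R\|^2=\mathbb E[(1+R^TZ)^2\mid R]\ge\Pr(Z=R\mid R)\,(1+\|R\|^2)^2 .$$

Hence $\mathbb E[(1+\|Z\|^2)\mathbf 1_{Z=R}]\le1$. For every $t>0$ it follows that

$$\gamma_r\le\frac{1+\mathbb E(t-\chi_r^2)_+}{1+t},\qquad \mathbb E(t-\chi_r^2)_+=t\Pr(\chi_r^2\le t)-r\Pr(\chi_{r+2}^2\le t).$$

For $(r,t)=(1,1.25)$, $(3,2.4)$ and $(5,3.2)$, the expectation is below $0.662$, $0.590$ and $0.389$ respectively. These give the three stated upper bounds. For $t=(1-\xi)r$ with fixed $\xi\in(0,1)$ it tends to zero, so $\limsup r\gamma_r\le1$.

*A construction.* Let $r\ge2$, let $\chi$ be the law of $\chi_r^2$, and fix $t>0$. Suppose that for each $s\in[0,t]$ we have a positive number $k(s)\ge\max(s,\sqrt{s/t})$ and a law $\pi_s$ on $(t,\infty)$ with mean $m(s)=r+(r-s)/k(s)$. Suppose also that

$$\int_0^tk(s)\,\pi_s\,d\chi(s)=\chi|_{(t,\infty)}. \tag{5}$$

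We show that $\gamma_r\ge\chi([0,t])$.

Draw $s$ from the probability measure $(1+k)\,d\chi$ on $[0,t]$. Draw a uniform unit vector $e$ and set $R=\sqrt s\,e$. With probability $1/(1+k)$ set $Z=R$. Otherwise draw $q\sim\pi_s$ and set $Z=ae+\sqrt{q-a^2}\,e'$, where $e'$ is a uniform unit vector orthogonal to $e$. Here $a\in[-\sqrt q,\sqrt q]$ is random and satisfies, given $s$,

$$\mathbb Ea=-\sqrt s/k,\qquad \mathbb Ea^2=(1+k-s)/k .$$

To obtain such an $a$, we mix two choices that both have the required mean. The constant $-\sqrt s/k$ is admissible because $k\ge\sqrt{s/t}$, and its second moment is at most the target because $k\ge s$. A choice with values $\pm\sqrt q$ has second moment $m(s)$, which is at least the target.

Given $R$, the vector $Z$ has mean zero, second moment $1$ along $e$, and expected squared norm $r$. Symmetry about $e$ gives $\mathbb E[ZZ^T\mid R]=I$. By (5) and rotation invariance, $Z\sim N(0,I_r)$. Finally, $\Pr(Z=R)=\chi([0,t])$.

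*The case $r=2$.* Take $t=1.4$, so that $\chi([0,t])=1-e^{-0.7}>0.503$. Put $k(s)=t-\lambda(t-s)$, where $\lambda=0.5295\ldots$ is determined by $\int_0^tk\,d\chi=e^{-0.7}$. Then $k\ge s$, and $k\ge2\sqrt{\lambda(1-\lambda)ts}\ge\sqrt{s/t}$. Also $m(s)\in[2.4,5.1]$.

The law $\chi$ conditioned on $(t,t+2]$ has mean below $2.3$, and conditioned on $(t+2,\infty)$ it has mean $5.4$. Let $\pi_s$ be the mixture of these two laws that has mean $m(s)$. Both sides of (5) are combinations of the two laws, with equal mass and equal first moment. So (5) holds.

*Large $r$.* Fix $\xi\in(0,1)$ and choose $t$ with $\chi([0,t])=g:=(1-\xi)/r$. Let $\bar s$ be the mean of $\chi$ conditioned on $[0,t]$. Let every $\pi_s$ be $\chi$ conditioned on $(t,\infty)$, and put

$$k(s)=\frac{(1-g)(r-s)}{g\,(r-\bar s)} .$$

The mean condition and (5) hold by direct substitution. The central limit theorem gives $(r-t)/\sqrt r\to\infty$. On $(0,t]$ the log-density of $\chi$ has slope at least $(r-2-t)/(2t)$. Hence $t-\bar s\le2t/(r-2-t)=o(r-t)$. For large $r$ we get $k(s)\ge k(t)=(1-o(1))/g\ge r$, so the construction applies. Thus $\liminf r\gamma_r\ge1-\xi$ for every $\xi$. ∎

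### A.8 Proof of Theorem 3

Take $(Z,R)$ as in (1) with $\Pr(R=Z)>\gamma$. Put $\lambda=\sqrt{1-s^2}$ and $Z'=\lambda Z+sZ_1$, where $Z_1$ is an independent standard Gaussian vector. For $U\in\mathbb R^{p\times r}$ with orthonormal columns, define a law $P_U$ as follows. Set

$$x=UZ'+(I-UU^T)g,$$

with an independent $g\sim N(0,I_p)$. Let $y$ be $R$, followed by $M-r$ independent $N(0,s^2)$ coordinates.

Then $x\sim N(0,I_p)$, and $Z-\lambda Z'\sim N(0,s^2I_r)$ is independent of $x$. So $P_U$ has the required form, with $B=[\lambda U,0]$ and $u=(R-Z,0)$.

Let $P_0$ be the product of the marginals of $x$ and $y$, which does not depend on $U$. The density of $P_U$ relative to $P_0$ is $1+\phi_U$, where $\phi_U(x,y)=\phi(U^Tx,y)$ for a fixed function $\phi$. Given $R$, the vector $Z'$ has mean zero and identity covariance. So $\phi(\cdot,y)$ has no Hermite components of degree at most two.

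By Jensen's inequality, $\mathbb E_0(1+\phi_U)^2$ is at most the corresponding quantity for the pair $(Z',Z)$. By Mehler's formula, that quantity equals $(\sum_{j\ge0}\lambda^{2j})^r=s^{-2r}$. Hermite components of different degrees in $U^Tx$ and $U'^Tx$ are orthogonal, and those of degree $j$ are paired through $(U^TU')^{\otimes j}$. Therefore

$$|\mathbb E_0\,\phi_U\phi_{U'}|\le s^{-2r}\|U^TU'\|^3 .$$

Independent uniform choices and concentration on the sphere yield $\exp(\Omega(p^{2\xi}))$ matrices $U$ with pairwise $\|U^TU'\|\le\mu:=p^{-1/2+\xi}$. These define the family. The tolerance $\omega=p^{-3/4+2\xi}$ satisfies $\omega^2\ge2s^{-2r}\mu^3$ for large $p$.

Suppose a query $f$ has $|\mathbb E_Uf-\mathbb E_0f|>\omega$ for $k$ members. Cauchy–Schwarz, applied to $f$ and a signed sum of their functions $\phi_U$, gives

$$k^2\omega^2\le s^{-2r}(k+k^2\mu^3).$$

Hence $k\le2s^{-2r}\omega^{-2}$.

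Let the oracle answer $\mathbb E_0f$ whenever this is valid, and fix the randomness of the algorithm. For all but an $o(1)$ fraction of the family, every answer is $\mathbb E_0f$, so the algorithm returns the same list.

For each listed $(\hat B,V)$, choose a unit $v\in V$ supported on the first $r$ coordinates. For distinct members, the vectors $Bv$ are at distance at least $\lambda\sqrt{2-2\mu}>1$. So each listed pair succeeds for at most one member, and the whole list succeeds for an $o(1)$ fraction of the family. Averaging over the randomness of the algorithm gives a member on which it succeeds with probability $o(1)$. ∎
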